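# Well-posed generalized vector equilibrium problems without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized vector equilibrium problems with a bounded, cone upper semicontinuous bifunction and a continuous compact-valued constraint mapping. Deng and Xiang proved that on a compact metric space every solvable problem of this class is generalized well-posed, and is well-posed if its solution is unique. We extend their theorem to a criterion that is sufficient on every metric space and necessary on every length space. For a complete length space, we then work in the closure of the set of solvable problems under uniform perturbations. We prove that the problems with several solutions form a σ-porous set, and that the typical problem is well-posed if and only if every bottleneck sequence of the space has a convergent subsequence. In particular, on a closed convex subset of a Banach space, the ill-posed problems form a σ-porous set unless the subset is a line or a half-line. In these two cases they contain a nonempty open set.

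**MSC:** 49K40; 90C31; 54E52

**Keywords:** well-posedness; generalized vector equilibrium problems; bounded rationality model; σ-porous set; length space

## 1 Introduction

Well-posedness in the sense of Hadamard concerns the behavior of solutions when the data are perturbed. Well-posedness in the sense of Tykhonov and Levitin-Polyak concerns approximate solutions of a fixed problem. Deng and Xiang [1] combined the two for generalized vector equilibrium problems (in short (GVEP)), by means of a nonlinear scalarization and a bounded rationality model. Their main result [1, Theorem 4.1] says that, if the underlying metric space $X$ is compact, then each problem of their space $\Lambda$ is generalized well-posed, and each uniquely solvable one is well-posed. Zhang, Huang and O'Regan [2] studied the same kind of notion for symmetric problems. Other sufficient conditions and metric characterizations for vector quasi-equilibrium problems are given in [3, 4].

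Without compactness one cannot expect all problems to be well-posed, and it is natural to ask whether most of them are. Zaslavski [5] obtained such a result for scalar equilibrium problems on complete metric spaces. Peng, Yu and Xiu [6] proved generic uniqueness for a class of vector Ky Fan inequalities. In these works the feasible set does not depend on the unknown point. Gaumont, Kamburova and Revalski [7] recently proved generic well-posedness of supinf problems with a fixed constraint mapping. In (GVEP), a solution must be a fixed point of a constraint mapping which is itself perturbed. Fixed points may persist for topological reasons, and we show that the answer therefore depends on the geometry of $X$. We know of no earlier characterization of the spaces on which (GVEP) is generically well-posed.

We keep the assumptions on the data, the distance and the well-posedness notions of [1]. Let $\overline\Lambda$ be the closure of the set of solvable problems. Our results are as follows.

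1. Theorem 4.1 gives a condition for generalized well-posedness that is sufficient on any metric space and necessary on length spaces. It holds automatically on compact spaces, so it contains the theorem of [1].
2. On a complete length space, the problems with more than one solution are σ-porous in $\overline\Lambda$ (Theorem 4.2).
3. On a complete length space, the well-posed problems are residual in $\overline\Lambda$ if and only if every *bottleneck sequence* has a convergent subsequence. Otherwise even generalized Hadamard well-posedness fails on a nonempty open set. This is our main result, Theorem 4.3.
4. On any closed convex subset of a Banach space other than a line or a half-line, all problems outside a σ-porous subset of $\overline\Lambda$ are well-posed (Theorem 4.4). Here neither compactness, coercivity, monotonicity nor uniqueness is assumed.

The proofs of 2–4 use constraint mappings with nonconvex values, which the space of [1] admits. Theorem 4.5 treats convex values on bounded noncompact convex sets and on cones that are not locally compact.

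Several ideas come from earlier work. Strother [8] and Plunkett [9] showed that continuous set-valued mappings can avoid fixed points where single-valued ones cannot. Our gluing lemma is an explicit form of a technique of hyperspace theory, in which a mapping is extended from the edges of a nerve (see Curtis [10]). Testing well-posedness by finite coverings goes back to Furi and Vignoli [11], and the use of porosity follows De Blasi and Myjak [12] and Reich and Zaslavski [13]. The escaping path in Theorem 4.5 is an idea of Klee [14], used quantitatively by Lin and Sternfeld [15].

## 2 Preliminaries

Let $(X,d)$ be a metric space with more than one point. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$, and $d(x,\emptyset)=+\infty$. Let $K(X)$ be the space of nonempty compact subsets of $X$ with the Hausdorff metric $h$. It is complete when $X$ is complete. A compact-valued mapping is $h$-continuous if and only if it is upper and lower semicontinuous.

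Let $Y\neq\{0\}$ be a Banach space and $C\subset Y$ a closed, convex, pointed cone with nonempty interior. For $\varphi:X\times X\to Y$ and $G:X\to K(X)$, the problem (GVEP) asks for $x\in X$ with
$$x\in G(x),\qquad \varphi(x,y)\notin-\operatorname{int}C\quad\text{for all }y\in G(x).$$
The case $Y=\mathbb R$, $C=[0,+\infty[$ is the generalized equilibrium problem (GEP).

The mapping $\varphi$ is *$C$-upper semicontinuous* if, for each $w\in X\times X$ and each neighborhood $V$ of $0$ in $Y$, we have $\varphi(w')\in\varphi(w)+V-C$ for all $w'$ near $w$. Fix $e\in\operatorname{int}C$ and put
$$\xi(v)=\inf\{t\in\mathbb R: v\in te-C\}.$$
Rescaling $e$ multiplies $\xi$ by a positive constant and changes none of the well-posedness notions below. We may therefore assume that $\bar B(e,1)\subset C$.

**Lemma 2.1**

(i) *$\xi(v)\ge t$ if and only if $v\notin te-\operatorname{int}C$. The function $\xi$ is subadditive, $\xi(0)=0$, and $\xi(v+te)=\xi(v)+t$.*

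(ii) *If $\varphi$ is $C$-upper semicontinuous, then $\xi\circ\varphi$ is upper semicontinuous.*

(iii) *$|\xi(v)-\xi(w)|\le\|v-w\|$.*

*Proof* For (i) and (ii), see [16] and [1, Lemmas 2.1 and 2.2]. Since $v\in\|v\|e-C$, we have $\xi(v)\le\|v\|$. Subadditivity gives (iii). □

**Definition 2.1** A subset $Z$ of a metric space $M$ is *porous* if there are $\alpha,t_0>0$ such that every ball of radius $t<t_0$ contains a ball of radius $\alpha t$ disjoint from $Z$. A countable union of porous sets is *σ-porous*.

A σ-porous set is of the first Baire category.

**Lemma 2.2** *Let $M_0$ be dense in $M$, and let $\kappa,c,r_0>0$. Suppose that for all $\lambda\in M_0$ and $0<r<r_0$ there is $\mu\in\bar B(\lambda,\kappa r)$ with $B(\mu,cr)\cap Z=\emptyset$. Then $Z$ is porous.*

*Proof* Given a ball of small radius $t$, put $r=t/(1+\kappa+c)$ and apply the hypothesis to a point of $M_0$ within $r$ of its center. □

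We call $X$ a *length space* if any two points are joined by paths of length arbitrarily close to their distance. Convex subsets of normed spaces are examples. Open balls of a length space are path connected, so the path components of an open set are open.

**Definition 2.2** Let $0<\delta<r$. A point $x$ is an *$(r,\delta)$-bottleneck* if there are $u,v$ with $d(u,x)=d(v,x)=r$ that cannot be joined by a path in $B(x,2r)\setminus B(x,\delta)$. The set of these points is denoted by $N(r,\delta)$. A sequence $\{x_n\}$ is a *bottleneck sequence* if $x_n\in N(r,\delta_n)$ for some fixed $r>0$ and some $\delta_n\to0$.

## 3 Bounded rationality model and well-posedness for (GVEP)

Let $\mathcal P$ be the set of pairs $\lambda=(\varphi,G)$ such that $\varphi$ is bounded and $C$-upper semicontinuous, $\varphi(x,x)=0$ for all $x$, and $G:X\to K(X)$ is continuous. As in [1], put
$$\rho(\lambda_1,\lambda_2)=\sup_{x,y}\|\varphi_1(x,y)-\varphi_2(x,y)\|+\sup_x h(G_1(x),G_2(x)).$$
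This may be infinite when $X$ is unbounded. Only small distances matter, and one may replace $\rho$ by $\min\{\rho,1\}$. The conditions defining $\mathcal P$ pass to uniform limits, so $\mathcal P$ is complete when $X$ is complete.

Write $\psi_\lambda=\xi\circ\varphi$. The feasible set, the rationality function and the approximate solution sets are
$$f(\lambda)=\{x:x\in G(x)\},\qquad \Phi(\lambda,x)=\sup_{y\in G(x)}\{-\psi_\lambda(x,y)\},$$
$$E(\lambda,\epsilon)=\{x: d(x,f(\lambda))\le\epsilon,\ \Phi(\lambda,x)\le\epsilon\}.$$
By Lemma 2.1, $E(\lambda)=E(\lambda,0)$ is the solution set. The problem space of [1] is
$$\Lambda=\{\lambda\in\mathcal P:E(\lambda)\ne\emptyset\}.$$
It is closed when $X$ is compact [1, Lemma 4.1]. In general we use its closure $\overline\Lambda$ in $\mathcal P$. Since $\Lambda$ is dense in $\overline\Lambda$, a σ-porous subset of $\overline\Lambda$ meets $\Lambda$ in a σ-porous subset of $\Lambda$.

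**Definition 3.1** (see [1]) Let $\lambda\in\overline\Lambda$.

(i) $\lambda$ is *generalized well-posed* (G-wp) if, whenever $\lambda_n\in\Lambda$, $\lambda_n\to\lambda$, $0<\epsilon_n\to0$ and $x_n\in E(\lambda_n,\epsilon_n)$, a subsequence of $\{x_n\}$ converges to a point of $E(\lambda)$.

(ii) $\lambda$ is *generalized Hadamard well-posed* (GH-wp) if this holds for sequences $x_n\in E(\lambda_n)$.

(iii) $\lambda$ is *well-posed* (wp) if it is G-wp and $E(\lambda)$ is a singleton. In this case every sequence as in (i) converges to the solution.

Clearly wp implies G-wp, G-wp implies GH-wp, and GH-wp implies $\lambda\in\Lambda$. Taking $\lambda_n=\lambda$ in (i) gives generalized Levitin-Polyak well-posedness. We call a problem *ill-posed* if it is not wp.

The next sets involve the data of one problem only. For $\lambda=(\varphi,G)\in\mathcal P$ and $t>0$, let $A(\lambda,t)$ consist of the points $x$ that satisfy both of the following conditions:

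(A1) there is $u\in X$ with $d(x,u)<t$ and $d(u,G(u))<t$;

(A2) for each $y\in G(x)$ there is $z\in X$ with $d(y,z)<t$ and $\psi_\lambda(x,z)>-t$.

These sets increase with $t$.

**Lemma 3.1**

(1) *$E(\lambda,\epsilon)\subset A(\lambda,t)$ for $t>\epsilon\ge0$.*

(2) *$A(\mu,t)\subset A(\lambda,t+\rho(\lambda,\mu))$ whenever $\rho(\lambda,\mu)<\infty$.*

(3) *If $x_n\in A(\lambda,t_n)$, $t_n\to0$ and $x_n\to x$, then $x\in E(\lambda)$.*

*Proof* For (1), take $u\in f(\lambda)$ with $d(x,u)<t$, and take $z=y$. Part (2) follows from the triangle inequality and Lemma 2.1(iii).

For (3), let $u_n$ be given by (A1). Then $u_n\to x$ and $d(u_n,G(u_n))\to0$, so $x\in G(x)$. Given $y\in G(x)$, choose $y_n\in G(x_n)$ with $y_n\to y$. By (A2), there are $z_n\to y$ with $\psi_\lambda(x_n,z_n)>-t_n$. Upper semicontinuity gives $\psi_\lambda(x,y)\ge0$. □

Consider the following condition on $\lambda$:

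**(K)** every sequence $x_n\in A(\lambda,t_n)$ with $t_n\to0$ has a convergent subsequence.

For $\eta>0$, let $O_\eta$ be the set of $\lambda\in\overline\Lambda$ such that some $A(\lambda,t)$ is covered by finitely many open balls of radius $\eta$. Let $Q_\eta$ be the set of $\lambda\in\overline\Lambda$ such that some $A(\lambda,t)$ has diameter at most $\eta$.

**Lemma 3.2** *Let $X$ be complete. The sets $O_\eta$ are open in $\overline\Lambda$, and $\lambda\in\overline\Lambda$ satisfies (K) if and only if $\lambda\in O_\eta$ for all $\eta>0$. If $\lambda\in Q_\eta$ for all $\eta>0$, then $\lambda$ satisfies (K) and has at most one solution.*

*Proof* Openness follows from Lemma 3.1(2). If $\lambda$ lies in every $O_\eta$, each sequence as in (K) is totally bounded, and hence has a convergent subsequence. If $\lambda\notin O_\eta$, we can choose inductively $x_n\in A(\lambda,1/n)$ with mutual distances at least $\eta$, so (K) fails. The last assertion follows from $Q_\eta\subset O_{2\eta}$ and Lemma 3.1(1). □

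## 4 Necessary and sufficient conditions for well-posedness of (GVEP)

We begin with five lemmas. The first two construct the perturbations.

**Lemma 4.1** *Let $\{U_i\}_{i\in I}$ be an open cover of $X$, and let $D_i\in K(X)$. For each ordered pair $(i,j)$ with $U_i\cap U_j\neq\emptyset$, let $\Gamma_{ij}:[0,1]\to K(X)$ be a path from $D_i$ to $D_j$, with $\Gamma_{ii}$ constant. Then there is a continuous $H:X\to K(X)$ such that, for each $x$,*
$$D_k\subset H(x)\subset\bigcup\{\Gamma_{ij}(t):x\in U_i\cap U_j,\ 0\le t\le1\}$$
*for some $k$ with $x\in U_k$.*

*Proof* Take a locally finite partition of unity $\{p_i\}$ with $\{p_i>0\}\subset U_i$. The functions $q_i=p_i/\max_kp_k$ are continuous. Put $\Gamma_{ij}\equiv D_i$ if $U_i\cap U_j=\emptyset$. The mappings $\widehat\Gamma_{ij}(t)=\bigcup_{0\le s\le t}\Gamma_{ij}(s)$ are also paths in $K(X)$.

On the closed set $F_i=\{q_i\ge1/2\}$, define
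$$T_i(x)=\bigcup_j\widehat\Gamma_{ij}\big((2q_i(x)-1)\min\{1,2q_j(x)\}\big).$$
Each term with $q_j(x)=0$ equals $D_i$. Thus $T_i$ is locally a finite union of continuous mappings, and is continuous on $F_i$. Put
$$H(x)=\bigcup\{T_i(x):x\in F_i\}.$$
The required inclusions hold for any $k$ with $q_k(x)=1$. The family $\{F_i\}$ is closed and locally finite, so $H$ is compact-valued and upper semicontinuous.

Fix $x$, and choose $k$ with $q_k(x)=1$. If $q_i(x)=1/2$, then
$$T_i(x)=D_i\subset\widehat\Gamma_{ki}(1)\subset T_k(x).$$
Hence $H(x)$ is the union of the sets $T_i(x)$ with $q_i(x)>1/2$. Near $x$, these $T_i$ are defined, continuous and contained in $H$. Thus $H$ is lower semicontinuous at $x$. □

**Lemma 4.2** *Let $X$ be a length space, let $0<\delta<r<\frac14\operatorname{diam}X$, and let $G:X\to K(X)$ be continuous. Let $S\subset X$ be finite, and for each $s\in S$ let $D_s$ be a nonempty finite set with $h(D_s,G(s))<5r$. Then there is a continuous $H:X\to K(X)$ with the following properties.*

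(a) *$H(s)=D_s$ for $s\in S$, and $h(H(x),G(x))\le21r$ for all $x$.*

(b) *If $d(x,S)\ge\delta$ and $y\in G(x)$, there is $a\in H(x)$ with $d(a,y)<6r$ and $d(a,x)>r$.*

(c) *If $d(x,S\cup N(r,\delta))\ge\delta$, then $d(x,H(x))\ge\delta/2$.*

*Proof* For each $i\in X$, choose an open neighborhood $U_i\subset B(i,\delta/2)$ such that $U_i\cap S\subset\{i\}$ and $h(G(x),G(i))<r$ on $U_i$.

For $i\notin S$, take a finite subset of $G(i)$ at Hausdorff distance less than $r$ from $G(i)$. Replace those of its points that lie in $B(i,2r)$ by a point at distance exactly $2r$ from $i$. Such a point exists because $X$ is connected and $\operatorname{diam}X>4r$. Call the resulting set $D_i$. Then
$$h(D_i,G(x))<6r\quad(i\in X,\ x\in U_i),\qquad d(i,D_i)\ge2r\quad(i\notin S).\tag{1}$$

Suppose $i\ne j$ and $U_i\cap U_j\ne\emptyset$. Then $d(i,j)<\delta$ and $h(D_i,D_j)<12r$. For each $(a,b)\in D_i\times D_j$ with $d(a,b)<12r$, choose a path $\gamma_{ab}$ from $a$ to $b$ of length less than $12r$.

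If $i\notin S\cup N(r,\delta)$ and $j\notin S$, we modify these paths. By (1), both $a$ and $b$ lie outside $\bar B(i,r)$. If $\gamma_{ab}$ meets this ball, its first and last points in the ball are at distance $r$ from $i$. Since $i\notin N(r,\delta)$, the part between them can be replaced by a path in $B(i,2r)\setminus B(i,\delta)$. For such $i,j$, all the paths now avoid $B(i,\delta)$. In every case, $\gamma_{ab}$ lies in $B(a,15r)$.

Parametrize the paths by $[0,1]$, and let $\Gamma_{ij}(t)$ be the finite set of all points $\gamma_{ab}(t)$. This is a path in $K(X)$ from $D_i$ to $D_j$. Put $\Gamma_{ii}\equiv D_i$, and let $H$ be given by Lemma 4.1.

A point $s\in S$ belongs only to $U_s$, so $H(s)=D_s$. By (1), every point of $H(x)$ is within $21r$ of $G(x)$, and every point of $G(x)$ is at distance less than $6r$ from the set $D_k\subset H(x)$. This proves (a).

If $d(x,S)\ge\delta$, then $k\notin S$, so $d(x,D_k)>2r-\delta/2>r$. This proves (b).

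Under the hypothesis of (c), every $i$ with $x\in U_i$ lies outside $S\cup N(r,\delta)$. For $x\in U_i\cap U_j$, the sets $\Gamma_{ij}(t)$ therefore avoid $B(i,\delta)$, which contains $B(x,\delta/2)$. This proves (c). □

Let $x_0$ solve $(\varphi,G)$. If $x_0\in S$ and $D_{x_0}$ is a finite subset of $G(x_0)$ containing $x_0$, with $h(D_{x_0},G(x_0))<r$, then $x_0$ also solves $(\varphi,H)$. With this choice we say that Lemma 4.2 is applied *keeping $x_0$*.

**Lemma 4.3** *Let $X$ be a length space, $\lambda=(\varphi,G)\in\Lambda$, $x_0\in E(\lambda)$ and $0<\delta<r<\frac14\operatorname{diam}X$. There is $\mu=(\varphi,H)\in\Lambda$ with $\rho(\lambda,\mu)\le21r$ such that, whenever $\nu\in\mathcal P$ and $\rho(\nu,\mu)<\delta/4$,*
$$A(\nu,\delta/4)\subset\{x:d(x,\{x_0\}\cup N(r,\delta))<2\delta\}.$$

*Proof* Apply Lemma 4.2 with $S=\{x_0\}$, keeping $x_0$. If $x\in A(\nu,\delta/4)$, then $x\in A(\mu,\delta/2)$ by Lemma 3.1(2). Hence there is $u$ with $d(x,u)<\delta/2$ and $d(u,H(u))<\delta/2$. Lemma 4.2(c) gives $d(u,\{x_0\}\cup N(r,\delta))<\delta$. □

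The next lemma shows that bottlenecks are a real obstruction.

**Lemma 4.4** *Suppose that a complete length space $X$ has a bottleneck sequence with no convergent subsequence. Then there is $\lambda\in\Lambda$, with continuous bifunction and single-valued constraint mapping, such that no problem in a neighborhood of $\lambda$ in $\overline\Lambda$ is GH-wp.*

*Proof* Let $x_n\in N(r,\delta_n)$ be such a sequence, with corresponding points $u_n,v_n$. Since $X$ is complete, the sequence is not totally bounded. Passing to a subsequence and setting one term aside, we obtain $\sigma>0$ and a point $o$ such that $o,x_1,x_2,\dots$ have mutual distances at least $\sigma$. We may also assume that $\delta_n<\min\{\sigma/8,r/2\}$.

Choose paths $\gamma_n:[0,2]\to X$ with
$$\gamma_n(0)=u_n,\quad\gamma_n(1)=v_n,\quad\gamma_n(2)=o,\quad\gamma_n([0,1])\subset B(x_n,3r/2).$$
Put $g(x)=\gamma_n(d(x,x_n)/\delta_n)$ on $\bar B(x_n,2\delta_n)$, and $g(x)=o$ outside these balls. Put also
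$$m(x)=\sum_n\delta_n^{-1}\max\{0,\,2-d(x,x_n)/\delta_n\},\qquad\varphi(x,y)=\min\{1,m(x)d(x,y)\}\,e.$$
The balls are at mutual distances at least $\sigma/2$, so $g$ and $\varphi$ are continuous. The point $o$ solves $\lambda=(\varphi,\{g\})$, and hence $\lambda\in\Lambda$.

Let $\mu=(\varphi',H)\in\overline\Lambda$ satisfy $\rho(\mu,\lambda)<\min\{1,r/4\}$. We claim that for each $n$ there is $z_n\in\bar B(x_n,\delta_n)$ such that $H(z_n)$ meets $\bar B(x_n,\delta_n)$.

Suppose not. Take a path $\omega:[0,1]\to\bar B(x_n,\delta_n)$ from $x_n$ to a point at distance $\delta_n$ from $x_n$. All the sets $H(\omega(t))$ lie in the open set
$$W=B(x_n,2r)\setminus\bar B(x_n,\delta_n).$$
Let $P$ be the path component of $u_n$ in $W$. Both $P$ and $W\setminus P$ are open, and $v_n\notin P$. The balls $B(u_n,r/4)$ and $B(v_n,r/4)$ are path connected subsets of $W$, and they contain $H(\omega(0))$ and $H(\omega(1))$ respectively. Thus the set
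$$\{t:H(\omega(t))\cap P\ne\emptyset\}$$
contains $0$ but not $1$. It is open by lower semicontinuity of $H$, and closed by upper semicontinuity. This contradiction proves the claim.

Now $d(z_n,H(z_n))\le2\delta_n$. Take a finite set $F\subset H(z_n)$ with $h(F,H(z_n))<\delta_n$, and put
$$D=\{z_n\}\cup(F\setminus B(z_n,\delta_n)).$$
Then $h(D,H(z_n))\le2\delta_n$. For $y\in D\setminus\{z_n\}$ we have $\varphi(z_n,y)=e$, so $\psi_\mu(z_n,y)\ge1-\rho(\mu,\lambda)>0$.

For large $n$, Lemma 4.2, with $\delta_n$ in place of $r$ and with $S=\{z_n\}$, gives a continuous $H_n$ such that $H_n(z_n)=D$ and $\sup_xh(H_n(x),H(x))\le21\delta_n$. Therefore $z_n$ solves $\mu_n=(\varphi',H_n)$, and $\mu_n\to\mu$. The points $z_n$ have mutual distances at least $\sigma/2$, so $\mu$ is not GH-wp. □

**Lemma 4.5** *Let $X$ be a closed convex subset of a Banach space, not contained in a line. There is $c\in\,]0,1[$ such that $N(r,cr)=\emptyset$ for all $0<r\le1$.*

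*Proof* *Step 1.* We show that there is $a\in\,]0,1]$ such that, for each $x\in X$ and each unit vector $v$, some $w\in X$ satisfies
$$\|w-x\|\le1,\qquad d(w-x,\mathbb Rv)\ge a.$$
We may assume that $0\in X$. If the assertion fails, convexity gives $x_n\in X$ and unit vectors $v_n$ such that
$$d(z-x_n,\mathbb Rv_n)\le\tfrac1n\max\{1,\|z-x_n\|\}\qquad(z\in X).\tag{2}$$
Along a bounded subsequence of $\{x_n\}$, applying (2) to $0$ and to $z$ would give $d(z,\mathbb Rv_n)\to0$ for every $z\in X$. This is impossible, because $X$ contains two linearly independent vectors. Hence $\|x_n\|\to\infty$. Put $p_n=x_n/\|x_n\|$.

Taking $z=x_m$ in (2) gives $\limsup_md(p_m,\mathbb Rv_n)\le1/n$ for every $n$. Thus $\{p_m\}$ is totally bounded, and we may assume that $p_n\to p$. Taking $z=0$ and changing signs, we may also assume that $v_n\to p$. For $z\in X$ and $t\ge0$,
$$z+tp=\lim_n\Big[\Big(1-\frac t{\|x_n\|}\Big)z+\frac t{\|x_n\|}x_n\Big]\in X.$$

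Choose a continuous linear functional $\ell$ with $\ell(p)=1$, and put $\pi z=z-\ell(z)p$. Fix $z^*\in X$ with $\pi z^*\ne0$. For each $n$, choose $z_n\in\{0,z^*\}$ so that $w_n=\pi(z_n-x_n)$ has norm at least $\|\pi z^*\|/2$. Since $\ell(x_n)\to+\infty$, for large $n$ we have
$$x_n+w_n=z_n+\ell(x_n-z_n)p\in X.$$
By (2), $d(w_n/\|w_n\|,\mathbb Rv_n)\to0$. A subsequence of $w_n/\|w_n\|$ therefore converges to $p$ or to $-p$. This contradicts $\ell(w_n)=0$.

*Step 2.* Put $c=a/15$. Let $x,u,v\in X$ with $\|u-x\|=\|v-x\|=r\le1$. By Step 1 and convexity, there is $w\in X$ with $\|w-x\|\le r$ at distance at least $ar$ from the line through $x$ and $u$. Translate and rescale so that $x=0$ and $r=1$. For $0\le s\le1$,
$$\|\pm(1-s)u+sw\|\ge\max\{sa,1-2s\}\ge a/3.\tag{3}$$

If $[u,v]$ avoids $B(0,c)$, it is the required path. Otherwise $\|(1-s)u+sv\|<c$ for some $s$. Then $|1-2s|<c$, and the identity
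$$u+v=2((1-s)u+sv)+(2s-1)(u-v)$$
gives $\|u+v\|<4c$. By (3), both $[u,w]$ and $[w,v]$ stay at distance at least $a/3-4c=c$ from $0$. Their union is the required path. □

We can now characterize the well-posed problems.

**Theorem 4.1** *Let $X$ be a metric space and $\lambda\in\overline\Lambda$.*

(1) *If $\lambda$ satisfies (K), it is G-wp. If in addition $E(\lambda)$ is a singleton, it is wp.*

(2) *If $X$ is a length space and $\lambda$ is G-wp, then $\lambda$ satisfies (K).*

*Proof* (1) Let $\lambda_n,\epsilon_n,x_n$ be as in Definition 3.1(i). By Lemma 3.1(1) and (2),
$$x_n\in A\big(\lambda,\ \epsilon_n+1/n+\rho(\lambda_n,\lambda)\big)$$
for large $n$. By (K), a subsequence converges. Its limit lies in $E(\lambda)$ by Lemma 3.1(3).

(2) Let $x_n\in A(\lambda,t_n)$ with $t_n\to0$. It suffices to find, for large $n$, a problem $\lambda_n\in\Lambda$ with $\rho(\lambda_n,\lambda)\le43t_n$ and $x_n\in E(\lambda_n,2t_n)$.

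Fix $n$, and write $x=x_n$ and $t=2t_n<\frac14\operatorname{diam}X$. Choose $\lambda'=(\varphi,G)\in\Lambda$ with $\rho(\lambda',\lambda)<t_n$, and a solution $x^*$ of $\lambda'$. If $x=x^*$, take $\lambda_n=\lambda'$.

Otherwise, use $x\in A(\lambda',t)$. Let $u$ be given by (A1). By (A2) and compactness of $G(x)$, there is a finite set $D_x$ with
$$h(D_x,G(x))<t,\qquad \psi_{\lambda'}(x,z)>-t\quad(z\in D_x).$$
If $u=x$, add $x$ to $D_x$; both properties persist. If $u\notin\{x,x^*\}$, choose a finite set $D_u$ containing $u$ with $h(D_u,G(u))<t$.

Apply Lemma 4.2 with $r=t$ and $S=\{x,u,x^*\}$, keeping $x^*$. The problem $\lambda_n=(\varphi,H)$ belongs to $\Lambda$ and is within $21t$ of $\lambda'$. Moreover, $u\in f(\lambda_n)$ and $\Phi(\lambda_n,x)<t$. Hence $x\in E(\lambda_n,t)$. □

**Remark 4.1** On a compact space, (K) always holds, so Theorem 4.1(1) contains [1, Theorem 4.1]. On a noncompact space, the problem with $\varphi=0$ and $G(x)=\{x\}$ is not GH-wp. Thus the conclusion for *all* problems is equivalent to compactness, and any extension must allow exceptions.

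The following theorem shows that the uniqueness hypothesis excludes very few problems.

**Theorem 4.2** *If $X$ is a complete length space, the problems with more than one solution form a σ-porous subset of $\overline\Lambda$.*

*Proof* Let $J$ be the set of $\lambda\in\overline\Lambda$ such that, for each $x\in X$, we have $\psi_\lambda(x,y)<0$ for all $y\ne x$ sufficiently near $x$. Let $M_k$ be the set of $(\varphi,G)\in\overline\Lambda$ for which there are $x,x'$ with
$$d(x,x')\ge1/k,\qquad G(x)\cap B(x,1/k)=\{x\},\qquad G(x')\cap B(x',1/k)=\{x'\}.$$
If $\lambda\in J$, each solution $x$ is an isolated point of $G(x)$. A problem with two solutions therefore lies in $\overline\Lambda\setminus J$ or in some $M_k$. We show that each of these sets is porous.

Let $\lambda=(\varphi,G)\in\Lambda$, $x_0\in E(\lambda)$ and $0<r<\frac14\operatorname{diam}X$. Apply Lemma 4.2 with $\delta=r/2$ and $S=\{x_0\}$, keeping $x_0$, and let $H$ be the resulting mapping.

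(i) The set
$$\Omega=\{(x,y):x\ne y\}\setminus(\{x_0\}\times D_{x_0})$$
is open, so $\varphi-r\mathbf 1_\Omega e$ is $C$-upper semicontinuous. The problem $\mu=(\varphi-r\mathbf 1_\Omega e,H)$ has the solution $x_0$, and $\rho(\mu,\lambda)\le(21+\|e\|)r$.

Let $\nu\in\overline\Lambda$ with $\rho(\nu,\mu)<r/2$, and let $x\in X$. For $y\ne x$ sufficiently near $x$, we have $(x,y)\in\Omega$, because $D_{x_0}$ is finite. We also have $\psi_\lambda(x,y)<r/2$, by upper semicontinuity at $(x,x)$. Hence
$$\psi_\nu(x,y)<\psi_\lambda(x,y)-r+r/2<0.$$
Thus $\nu\in J$. By Lemma 2.2, $\overline\Lambda\setminus J$ is porous.

(ii) Suppose also that $29r<1/k$, and now put $\mu=(\varphi,H)\in\Lambda$. Let $\nu=(\varphi',G')\in\overline\Lambda$ with $\rho(\nu,\mu)<r$.

Suppose that $x\in G'(x)$ and $d(x,x_0)\ge r/2$. There is $y\in G(x)$ with $d(x,y)<22r$. Lemma 4.2(b) gives $a\in H(x)$ with $r<d(a,x)<28r$. Hence there is $a'\in G'(x)$ with $0<d(a',x)<29r<1/k$.

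It follows that every $x$ with $G'(x)\cap B(x,1/k)=\{x\}$ lies in $B(x_0,r/2)$. No two such points are $1/k$ apart, so $\nu\notin M_k$. By Lemma 2.2, $M_k$ is porous. □

We come to the main result.

**Theorem 4.3** *Let $X$ be a complete length space. The following are equivalent.*

(1) *Every bottleneck sequence in $X$ has a convergent subsequence.*

(2) *The wp problems contain a dense $G_\delta$ subset of $\overline\Lambda$.*

(3) *The GH-wp problems are dense in $\Lambda$.*

*Moreover, the ill-posed problems are σ-porous in $\overline\Lambda$ under the following condition:*

**(L)** *for each $\eta>0$ there are $c\in\,]0,1[$ and $r_0>0$ such that, for every $0<r<r_0$, the set $N(r,cr)$ is covered by finitely many balls of radius $\eta$.*

*Proof* Assume (1). Fix $\eta>0$ and $0<r<\frac14\min\{\eta,\operatorname{diam}X\}$. There is $\delta\in\,]0,r[$ such that $N(r,\delta)$ is covered by finitely many balls of radius $\eta/2$. Indeed, otherwise we could choose $x_n\in N(r,r/(n+1))$ with mutual distances at least $\eta/2$, contrary to (1).

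By Lemma 4.3, each $\lambda\in\Lambda$ is within $21r$ of some $\mu\in\Lambda$ such that
$$B(\mu,\delta/4)\cap\overline\Lambda\subset O_\eta.\tag{4}$$
As $r$ is arbitrarily small, the open set $O_\eta$ is dense in $\overline\Lambda$. By Lemma 3.2 and Theorem 4.1, every problem in $\bigcap_kO_{1/k}$ is G-wp, and in particular solvable. By Theorem 4.2, all of them outside a set of the first category have exactly one solution. Since $\overline\Lambda$ is complete, Baire's theorem gives (2).

Statement (2) implies (3), because wp problems are GH-wp and lie in $\Lambda$. Lemma 4.4 shows that (3) implies (1).

Finally, assume (L), and apply it to $\eta/2$. For all small $r$, we can then take $\delta=cr$ in (4). By Lemma 2.2, $\overline\Lambda\setminus O_\eta$ is porous. The problems that are not G-wp are therefore σ-porous, and Theorem 4.2 completes the proof. □

Every compact length space satisfies (L). We do not claim that (L) is necessary for σ-porosity in general. For convex sets, however, the answer is complete. Given a family $\mathcal F$ of bifunctions, which may have a single member, put
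$$\Lambda_{\mathcal F}=\{(\varphi,G)\in\Lambda:\varphi\in\mathcal F\}.$$
Well-posedness still refers to all perturbations in $\Lambda$.

**Theorem 4.4** *Let $X$ be a closed convex subset of a Banach space.*

(1) *If $X$ is neither a line nor a half-line, the ill-posed problems are σ-porous in $\overline\Lambda$.*

(2) *If $X$ is a line or a half-line, some nonempty open subset of $\overline\Lambda$ contains no GH-wp problem.*

(3) *If $X$ is not contained in a line, then for every $\mathcal F$ the ill-posed problems in the closure of $\Lambda_{\mathcal F}$ are σ-porous in that closure.*

(4) *If $X$ is finite dimensional and not contained in a line, the problems that are not G-wp form a closed porous subset of $\overline\Lambda$.*

*Proof* (1) Either $X$ is a compact segment or Lemma 4.5 applies. In both cases (L) holds.

(2) A sequence in $X$ tending to infinity is, after omission of finitely many terms, a bottleneck sequence with $r=1$. Apply Lemma 4.4.

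(3) Let $c$ be given by Lemma 4.5, and fix $\eta>0$. For $\lambda\in\Lambda_{\mathcal F}$ and small $r$, apply Lemma 4.3 with $\delta=cr$. The resulting $\mu$ belongs to $\Lambda_{\mathcal F}$. Since $N(r,cr)=\emptyset$, every $\nu\in\overline\Lambda$ within $cr/4$ of $\mu$ satisfies $A(\nu,cr/4)\subset B(x_0,2cr)$. Thus $\nu\in Q_\eta$ if $4cr\le\eta$. By Lemma 2.2, the problems outside $Q_\eta$ are porous in the closure of $\Lambda_{\mathcal F}$. Every problem in $\bigcap_kQ_{1/k}$ is wp, by Lemma 3.2 and Theorem 4.1.

(4) Bounded subsets of $X$ are relatively compact, so every $\lambda\in O_1$ satisfies (K). By Lemma 3.2 and Theorem 4.1, the set of G-wp problems equals the open set $O_1$. Its complement is porous by the last part of the proof of Theorem 4.3. □

**Example 4.1** The condition in Theorem 4.3 is metric rather than topological. On the half-strip $[1,+\infty[\,\times[0,1]$, the ill-posed problems are σ-porous by Theorem 4.4. The horn
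$$\{(s,t):s\ge1,\ 0\le t\le1/s\},$$
with its intrinsic metric, is a complete length space homeomorphic to the half-strip. Every path in it from $(n-1,0)$ to $(n+1,0)$ passes within $1/n$ of $(n,0)$. Hence $(n,0)\in N(1,2/n)$ for $n\ge3$. By Lemma 4.4, generalized Hadamard well-posedness fails on a nonempty open set of problems on the horn.

In applications the constraint mapping often has convex values. Let $\Lambda^c_{\mathcal F}$ be the set of such problems in $\Lambda_{\mathcal F}$.

**Theorem 4.5** *Let $X$ be a closed convex subset of a Banach space. Suppose that either (i) $X$ is bounded and not compact, or (ii) $X$ is a cone with vertex $0$ that is not locally compact. Then, for every $\mathcal F$, the ill-posed problems in the closure of $\Lambda^c_{\mathcal F}$ are σ-porous in that closure.*

*Proof* Put $X_0=X$ in case (i), and $X_0=X\cap\bar B(0,1)$ in case (ii). Choose $R$ with $X_0\subset\bar B(0,R)$. Since $X_0$ is bounded but not totally bounded, there is $a>0$ such that every finite dimensional subspace is at distance at least $a$ from some point of $X_0$. Choose inductively $z_m\in X_0$, $m\ge0$, with $d(z_m,L_{m-1})\ge a$, where $L_{-1}=\{0\}$ and $L_m=\operatorname{span}\{z_0,\dots,z_m\}$.

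Define a path $\gamma:[0,+\infty[\,\to X_0$ by $\gamma(m+s)=(1-s)z_m+sz_{m+1}$ for $0\le s\le1$. Then
$$d(\gamma(m+s),L_{m-1})\ge\max\{sa,\,a-2Rs\}\ge b:=\frac{a^2}{a+2R}.$$
Hence $\|\gamma(t)-\gamma(t')\|\ge b$ whenever $|t-t'|\ge2$. Consequently, every compact set $K$ satisfies
$$d(\gamma(t),K)\ge b/3\quad\text{for all large }t,\tag{5}$$
since otherwise $K$ would contain infinitely many points with mutual distances at least $b/3$.

Let $\lambda=(\varphi,G)\in\Lambda^c_{\mathcal F}$, $x_0\in E(\lambda)$ and $0<r<1$. Put $G_s(x)=(1-s)G(x)$ in case (i), and $G_s(x)=G(x)$ in case (ii). The compact set $K_x=(x-G_r(x))/r$ depends continuously on $x$. By (5), each $i\in X$ has an open neighborhood $U_i$ and a number $t_i\ge0$ such that
$$d(\gamma(t),K_x)\ge b/4\qquad(x\in U_i,\ t\ge t_i).$$
Let $\{p_i\}$ be a locally finite partition of unity subordinate to this cover, and put $\tau=\sum_it_ip_i$. For each $x$, there is $i$ with $x\in U_i$ and $\tau(x)\ge t_i$. Thus $d(\gamma(\tau(x)),K_x)\ge b/4$ for all $x$.

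Define
$$s(x)=\min\{r,\|x-x_0\|\},\qquad H(x)=G_{s(x)}(x)+s(x)\gamma(\tau(x)).$$
The mapping $H$ is continuous, with compact convex values in $X$, and $H(x_0)=G(x_0)$. Therefore $\mu=(\varphi,H)\in\Lambda^c_{\mathcal F}$, and $\rho(\mu,\lambda)\le2Rr$. For $\|x-x_0\|\ge r$,
$$d(x,H(x))=r\,d(\gamma(\tau(x)),K_x)\ge br/4.$$
By (A1) and Lemma 3.1(2), every $\nu\in\overline\Lambda$ with $\rho(\nu,\mu)<br/8$ satisfies
$$A(\nu,br/8)\subset A(\mu,br/4)\subset B(x_0,r+br/4).$$
Given $\eta>0$, all these $\nu$ belong to $Q_\eta$ when $(2+b/2)r\le\eta$. We conclude as in Theorem 4.4(3). □

Finally, take $Y=\mathbb R$, $C=[0,+\infty[$ and $e=1$. Let $\Lambda'$ be the resulting space of solvable problems (GEP), with bounded upper semicontinuous bifunctions vanishing on the diagonal and continuous compact-valued constraint mappings.

**Corollary 4.1**

(1) *On a complete length space, the wp problems are residual in $\overline{\Lambda'}$ if and only if every bottleneck sequence has a convergent subsequence.*

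(2) *On a closed convex subset of a Banach space, the ill-posed problems are σ-porous in $\overline{\Lambda'}$ if and only if the subset is neither a line nor a half-line.*
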